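\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\cF{{\cal F}}
\def\cE{{\cal E}}
\def\cA{{\cal A}}
\def\hl{{\hat\ell}}
\def\hr{{\hat r}}
\def\eps{\varepsilon}
\def\Bin{{\rm Bin}}
\def\err{{\rm err}}
\def\BSC{{\rm BSC}}
\def\lalg{\ell_{\rm alg}}
\def\cv{\circledast}

\begin{document}

\title{Instance-Optimal Task Allocation\\ for Reliable Crowdsourcing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A taskmaster buys answers to binary questions from anonymous workers of unknown reliability, each of whom answers at most $r$ questions. Karger, Oh and Shah gave a scheme whose budget is optimal up to a constant factor for the worst crowd of a given quality, provided $r$ is large. They asked whether their constant can be improved, and whether their scheme is optimal for every crowd.

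We determine the optimal non-adaptive budget for every crowd, every $r\ge2$ and every target error $\eps\le1/4$, up to a universal constant, in the limit of many tasks. It is attained by one scheme, which runs in nearly linear time and is not told the distribution of the workers. As $\eps\to0$ the scheme attains the exact leading constant. Its error bound is strictly smaller than that of Karger, Oh and Shah wherever theirs applies, and it remains useful far below their phase transition. For some crowds the saving over belief propagation on a random regular assignment is nearly quadratic. When reliabilities are bounded away from zero and one, the scheme is also order-optimal, crowd by crowd, among adaptive schemes.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
Labels bought on a crowdsourcing platform are noisy, so each task is given to several workers. The taskmaster must decide how to group tasks into batches and how to combine the answers. Her aim is to reach a target error with few queries.

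Karger, Oh and Shah \cite{KOS14} treated both decisions together. They summarize a crowd by one number $q$ and show that order $(1/q)\log(1/\eps)$ queries per task suffice when batches have size at least of order $1/q$. This is necessary for the worst crowd of quality $q$. A taskmaster, however, faces one particular crowd and a limit on the batch size. In this paper we find what she must pay for that crowd and that limit.

\vspace{0.2cm}
\noindent{\bf Setup.}
We use the model of \cite{KOS14}, a special case of that of Dawid and Skene \cite{DS79}. There are $m$ tasks with unknown labels $t\in\{\pm1\}^m$. Worker $j$ receives a batch $T_j$ of at most $r$ tasks, where $r\ge2$, and is never seen again. Her reliability $p_j$ is drawn independently from a distribution $\cF$ on $[0,1]$. She answers $A_{ij}=t_iN_{ij}$ for $i\in T_j$, where, given $p_j$, the signs $N_{ij}$ are independent and equal $+1$ with probability $p_j$. With $\theta=2p-1$ and $p\sim\cF$, put
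\[
\mu=\E[\theta]\;,\qquad q=\E[\theta^2]\;.
\]
As in \cite{KOS14}, we always assume $\mu>0$.

A scheme is {\em non-adaptive} if its batches do not depend on the answers. It has {\em budget} $\ell$ if it makes at most $m\ell$ queries. Its {\em error} is $\max_t\frac1m\sum_i\prob(\hat t_i\neq t_i)$. Let $\ell^*(\eps)$ be the infimum of the budgets of non-adaptive schemes with error at most $\eps$. This infimum ranges over all $m$, and over schemes that know $\cF$ and have unlimited computing power. Logarithms are natural, $h$ is the binary entropy function, $\hl=\ell-1$ and $\hr=r-1$.

\vspace{0.2cm}
\noindent{\bf Prior work.}
The main theorem of \cite{KOS14} concerns a linear message-passing algorithm on a random $(\ell,r)$-regular assignment. It assumes $\kappa\equiv\hl\hr q^2>1$. When first $m$ and then the number of iterations tend to infinity, its bound on the error becomes
\begin{equation}\label{eq:kos}
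\exp\Big\{-\frac\ell2\Big(1-\frac1\kappa\Big)\frac{\hr q^2}{1+3\hr q}\Big\}\;.
\end{equation}
The accompanying lower bounds reveal the $p_j$'s to the estimator, so they do not depend on $r$. Khetan and Oh \cite{KO16} extended this worst-case theory to tasks of unequal difficulty.

Liu, Peng and Ihler \cite{LPI12} derived belief propagation (BP) for a general known $\cF$. The closest result to ours is that of Ok, Oh, Shin and Yi \cite{OOSY18}. They proved that BP with known $\cF$ attains the Bayes error of the random regular assignment once $\ell$ exceeds a constant depending on $r$ and $\cF$. They do not compare different assignments, and their explicit bound is the smaller of \eqref{eq:kos} and the bound for majority voting. Schmidt and Zdeborov\'a \cite{SZ18} found parameters at which message passing is suboptimal in a dense limit of the model.

When each worker answers so many questions that her reliability can be estimated consistently, Zhang et al.\ \cite{ZCZJ16} gave near-optimal algorithms, and Gao, Lu and Zhou \cite{GLZ16} found the exact error exponent. With $r$ fixed such estimates do not exist. Lahouti and Hassibi \cite{LH16} used channel capacity to bound the budget for general coded queries.

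Our assignment uses spatial coupling, an idea from coding theory \cite{FZ99,KRU11} that also gives optimal designs for group testing \cite{CGHL20}. One step of our analysis, Lemma~\ref{lem:potential}, adapts the potential function method of Kumar, Young, Macris and Pfister \cite{KYMP14}.

\vspace{0.2cm}
\noindent{\bf Contributions.}
We attach to the pair $(\cF,r)$ an explicit function, its {\em capacity profile}. We bound the error of our scheme in terms of this profile (Theorem~\ref{thm:main}), and prove a converse in terms of the same profile for every non-adaptive assignment (Theorem~\ref{thm:lower}). Together these give instance-optimality up to a universal constant. The constant of \cite{KOS14} is replaced by the exact one as $\eps\to0$ (Corollary~\ref{cor:exact}). Their scheme, run for any fixed number of iterations, is not instance-optimal, and neither is BP on their assignment (Lemma~\ref{lem:gap}). This answers the second and third questions in the conclusion of \cite{KOS14}. Theorem~\ref{thm:adaptive} gives a lower bound for adaptive schemes that depends on the crowd and on $r$.

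Our lower bounds hold for every $m$. Our upper bounds are for $m\to\infty$ with $\ell$, $r$ and $\cF$ fixed. We do not improve the finite-$m$ remainder term of \cite{KOS14}.

\section{Main result}

We first define the quantities that describe a crowd. Let $N_1,N_2,\ldots$ be the signs of a single worker, let $f$ be the law of $N=(N_1,\ldots,N_r)$, and let $\theta_j=\E[\theta\,|\,N_1,\ldots,N_j]$. Put
\[
\phi(b)=\log2-h\Big(\frac{1+b}2\Big)=\sum_{n\ge1}\frac{b^{2n}}{2n(2n-1)}\;,\qquad\text{so that}\qquad \frac{b^2}2\le\phi(b)\le b^2\log2\;.
\]
The information in one answer, after $j$ other answers of the same worker have been graded, is
\[
c_j=\log2-H(N_{j+1}\,|\,N_1,\ldots,N_j)=\E[\phi(\theta_j)]\;.
\]
By Jensen's inequality, $0<c_0\le c_1\le\cdots\le q\log2$. The {\em capacity profile} is
\[
C(\delta)=\frac1\delta\int_0^\delta\E\big[c_{\Bin(r-1,1-u)}\big]\,du\quad(0<\delta\le1)\;,\qquad C(0)=c_{r-1}\;.
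\]
The integrand is non-increasing in $u$. Hence $C$ is continuous and non-increasing, while $\delta C(\delta)$ is increasing. The value $C(1)=\log2-H(N)/r$ is the Shannon capacity of a batch, per answer. Finally, let
\[
L(\eps)=\max_{\eps\le\delta\le1}\frac{\log(e/\delta)}{C(\delta)}\;,\qquad
B=\E\sqrt{1-\theta_{r-1}^2}\;,\qquad
q_r=\frac{\hr q^2}{1+(\hr-1)q}\;.
\]
Note that $1-q\le B<1$.

\subsection{Algorithm}\label{sec:algorithm}

The scheme depends only on $m$, $r$ and an integer $\ell\ge2$. For large $m$, set
\[
s=\lfloor\log\log m\rfloor\;,\qquad w=k=s^3\;,\qquad P=s^5\;.
\]
Let $m'$ be the largest multiple of $rw$ such that $m'(P+2ws)+r\lceil\sqrt m\rceil\le m$.

\vspace{0.2cm}
\noindent{\bf Task allocation.}
The assignment has three parts.
\begin{enumerate}
\item {\em Chain.} Form task blocks $z=2-w,\ldots,P+w-1$, each of $m'$ tasks with $\ell$ half-edges per task. Form worker blocks $a=2-w,\ldots,P$, each of $m'\ell/r$ workers with $r$ half-edges per worker. Split the half-edges of every block uniformly at random into $w$ equal bundles, numbered $0,\ldots,w-1$. Match bundle $d$ of worker block $a$ uniformly at random to bundle $d$ of task block $a+d$. Discard unmatched half-edges. Parallel edges share one answer.
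\item {\em Seeds.} Give each task in a block $z\le0$ to $s$ further workers, in batches of size one.
\item {\em Calibration.} Give one batch of $r$ tasks outside the chain to $\lceil\sqrt m\rceil$ further workers.
\end{enumerate}
The number of queries is at most $m'\ell(P+w)+m'ws+r\lceil\sqrt m\rceil\le m\ell$. Blocks $1,\ldots,P$ contain a fraction $1-o(1)$ of the tasks. Labels outside these blocks are guessed by fair coins.

\vspace{0.2cm}
\noindent{\bf Inference algorithm.}
Label the calibration tasks by majority vote, and count each calibration worker's agreements with these labels. Let $\hat f$ be the exchangeable law on $\{\pm1\}^r$ under which the number of $+1$'s has the empirical distribution of these counts. For a batch of size one we use the one-dimensional marginal of $\hat f$.

We then run BP with $\hat f$ in place of $f$. Start from $x^{(0)}_{i\to j}=0$, and for $\tau=0,\ldots,k$ compute
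\begin{align*}
y^{(\tau)}_{j\to i}&=\frac{\sum_{\sigma}\sigma_i\,\hat f(A_j\sigma)\prod_{i'\in T_j\setminus i}(1+\sigma_{i'}x^{(\tau)}_{i'\to j})}{\sum_{\sigma}\hat f(A_j\sigma)\prod_{i'\in T_j\setminus i}(1+\sigma_{i'}x^{(\tau)}_{i'\to j})}\;,\\
x^{(\tau+1)}_{i\to j}&=\frac{\prod_{j'}(1+y^{(\tau)}_{j'\to i})-\prod_{j'}(1-y^{(\tau)}_{j'\to i})}{\prod_{j'}(1+y^{(\tau)}_{j'\to i})+\prod_{j'}(1-y^{(\tau)}_{j'\to i})}\;.
\end{align*}
Here $\sigma$ ranges over $\{\pm1\}^{T_j}$, $A_j$ is the answer vector of worker $j$, vectors are multiplied coordinatewise, $j'$ ranges over the workers of task $i$ other than $j$, and $0/0=0$. The estimate $\hat t_i$ is the sign of $\prod_j(1+y^{(k)}_{j\to i})-\prod_j(1-y^{(k)}_{j\to i})$, with products over all workers of $i$. All ties are broken by fair coins.

Since $\hat f$ is exchangeable, a worker message is obtained by multiplying $r$ linear polynomials. The algorithm therefore uses $O(m\ell r^2(\log\log m)^3)$ arithmetic operations.

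\subsection{Performance guarantee}

\subsubsection{Bound on the average error probability}

Let $\cE(\ell)$ be the limit superior, as $m\to\infty$, of the error of this scheme. Let $\ell_0=2\lfloor\ell/2\rfloor$, and define
\[
\psi(\eta)=\eta+\ell_0\big(\eta^{1-1/\ell_0}-\eta\big)\;,\qquad
\eta_*=\max\big\{\eta\in[0,1]\;:\;\ell\,\eta\,C(\eta)\le\psi(\eta)\big\}\;.
\]
The function $\psi$ is continuous and increasing on $[0,1]$. It tends to $\eta\log(e/\eta)$ as $\ell\to\infty$.

\begin{thm}\label{thm:main}
For all integers $\ell,r\ge2$ and every $\cF$ with $\mu>0$, the following hold.
\begin{enumerate}
\item[(a)] $\cE(\ell)\le\eta_*/2$. In particular, for even $\ell$,
\[
\cE(\ell)\;\le\;\frac12\Big(1+C(1)-\frac1\ell\Big)^{-\ell}\;.
\]
\item[(b)] If $\kappa=\hl\hr q^2>1$, then with $\beta=(\kappa-1)/\big(\hl(1+(\hr-1)q)-1\big)$,
\[
\cE(\ell)\;\le\;\frac12(1-\beta)^{\ell/2}\;\le\;\frac12\exp\Big\{-\frac\ell2\Big(1-\frac1\kappa\Big)\frac{\hr q^2}{1+(\hr-1)q}\Big\}\;.
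\]
\item[(c)] With $\zeta=(1-\mu^2)^{\hl/2}$, we have $\cE(\ell)\le\frac12\big(B+(1+\zeta)^{\hr}-1\big)^\ell$.
\end{enumerate}
\end{thm}

Part (a) is the central statement, and it places no condition on $\kappa$. Part (b) compares directly with \eqref{eq:kos}. It is always smaller, and the ratio of the exponents tends to three as $\hr q$ grows. Part (c) gives the exact exponent as $\ell\to\infty$. The proof is in Section~\ref{sec:mainproof}.

\subsubsection{Instance-optimality of the scheme}

Let $\lalg(\eps)$ be the least integer $\ell\ge2$ with $\cE(\ell)<\eps$. Clearly $\ell^*(\eps)\le\lalg(\eps)$. The next two corollaries combine Theorem~\ref{thm:main} with the lower bounds of Section~\ref{sec:nonadaptive}. They are proved in Section~\ref{sec:corproof}.

\begin{coro}\label{cor:instance}
For every $\cF$ with $\mu>0$, every $r\ge2$ and every $0<\eps\le1/4$,
\[
\lalg(\eps)\le\lceil2L(\eps)\rceil\qquad\text{and}\qquad\lalg(\eps)\le82\,\ell^*(\eps)\;.
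\]
If $q\le2/3$, then moreover $L(\eps)/40\le\ell^*(\eps)\le\lceil2L(\eps)\rceil$.
\end{coro}

The constants do not depend on the crowd, the batch size or the target error. For small errors the constant factor disappears.

\begin{coro}\label{cor:exact}
Fix $r\ge2$ and $\cF$ with $\mu>0$ and $q<1$. Then
\[
\lim_{\eps\to0}\frac{\lalg(\eps)}{\log(1/\eps)}\;=\;\lim_{\eps\to0}\frac{\ell^*(\eps)}{\log(1/\eps)}\;=\;\frac1{\log(1/B)}\;.
\]
The supremum of this limit over all such crowds of quality $q$ lies in $[\,2/q_r-7,\;2/q_r\,]$, where
\[
\frac2{q_r}=\frac2q+\frac{2(1-q)}{\hr q^2}\;.
\]
\end{coro}

For this worst-case constant, \eqref{eq:kos} gives the upper bound $6/q+2/(\hr q^2)$, and the lower bound of \cite{KOS14} is about $1/q$ for small $q$. Corollary~\ref{cor:exact} shows in particular that no non-adaptive scheme avoids the term of order $1/(\hr q^2)$.

\subsection{Fundamental limit under the non-adaptive scenario}\label{sec:nonadaptive}

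The following bounds allow irregular degrees, unequal batches and short cycles. They are proved in Section~\ref{sec:lowerproof}.

\begin{thm}\label{thm:lower}
Let $q<1$. If a non-adaptive scheme for any number of tasks has budget $\ell$ and error at most $\eps\le1/2$, then
\begin{align}
h(\eps)+\ell\,\delta\,C(\delta)\;&\ge\;(\log2)\Big(1-\frac{(1-\delta)C(\delta)}{\log2}\Big)^\ell\qquad\text{for all }\delta\in[0,1]\;,\label{eq:lower1}\\
\eps\;&\ge\;\frac12B^\ell\exp\big\{-\sqrt{2\ell(1-B)/B}\,\big\}\;.\label{eq:lower2}
\end{align}
\end{thm}

To read \eqref{eq:lower1}, withhold a fraction $\delta$ of the answers. The right side is uncertainty about a label that the remaining answers cannot remove, even when all other labels are known. The withheld answers can remove at most $\ell\delta C(\delta)$ of it. Each $\delta$ thus gives a constraint, which explains the maximum in the definition of $L(\eps)$.

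\subsection{Fundamental limit under the adaptive scenario}

It is shown in \cite{KOS14} that adaptation can give an unbounded gain when some workers are perfect and batches are large. The next theorem, proved in Section~\ref{sec:adaptiveproof}, shows that a large gain requires workers who are almost always right or almost always wrong.

\begin{thm}\label{thm:adaptive}
Suppose $|\theta|\le\alpha<1$ almost surely. If an adaptive scheme for any number of tasks has budget $\ell$ and error at most $\eps\in(0,1/4]$, then $\ell\ge(1-\alpha^2)L(\eps)/100$.
\end{thm}

Since $L(\eps)>1$, we have $\lalg(\eps)\le3L(\eps)$. So for each such crowd, each $r$ and each $\eps\le1/4$, our scheme is within a factor $300/(1-\alpha^2)$ of the best adaptive scheme.

\subsection{Discussion}

\noindent{\bf Below phase transition.}
Corollary~\ref{cor:instance} cannot be obtained by running a better local algorithm on the assignment of \cite{KOS14,OOSY18}. Consider the spammer-hammer model, in which $p=1$ with probability $q$ and $p=1/2$ otherwise.

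\begin{lemma}\label{lem:gap}
In the spammer-hammer model with $q\le1/2$ and $r=\lceil6\log(e/q)\rceil$, we have $\lalg(\eps)\le\lceil(4/q)\log(e/\eps)\rceil$ for $\eps\le1/4$. On the random $(\ell,r)$-regular assignment with $\ell\le1/(8rq^2)$, every estimator that labels each task from a neighborhood of fixed radius has error above $1/3$ for large $m$, even if it knows $\cF$.
\end{lemma}

The proof is in Section~\ref{sec:gapproof}. For fixed $\eps$ and $q\to0$, our scheme needs $O(1/q)$ queries per task, and at this budget $\kappa\to0$. The algorithm of \cite{KOS14} and BP on the regular graph, with any fixed number of iterations, need $\Omega(1/(q^2\log(1/q)))$.

\section{Proof of main results}

We will use the following identity several times. If $1\le b\le r$ and $R\sim\Bin(b,1-\delta)$, then
\begin{equation}\label{eq:marks}
\E[c_R+\cdots+c_{b-1}]\;=\;b\int_0^\delta\E\big[c_{\Bin(b-1,1-u)}\big]du\;\le\;b\,\delta\,C(\delta)\;,
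\end{equation}
with equality when $b=r$. To see it, give $b$ items independent uniform marks in $[0,1]$, and give an item the weight $c_j$ if exactly $j$ items have larger marks. Both sides of the identity are the expected total weight of the items with mark at most $\delta$. Monotonicity of the $c_j$'s gives the inequality, and also
\begin{equation}\label{eq:endpoint}
\E\big[c_{\Bin(b-1,1-\delta)}\big]\le C(\delta)\;.
\end{equation}

\subsection{Proof of the main result in Theorem \ref{thm:main}}\label{sec:mainproof}

Flipping a label and all answers to that task leaves the law of $\hat f$ unchanged, flips the messages into and out of that task, and changes no other message. So the error does not depend on $t$, and we take $t$ uniformly random.

The {\em ideal tree} rooted at a task of block $z$ is grown to depth $2k+2$ as follows. Each half-edge not leading to a parent picks an independent uniform bundle number. It leads to a new node of the corresponding block, and is discarded if there is no such block. Seed tasks also get their $s$ extra workers. Let $e_z$ be the Bayes error for the root label given this tree and its answers, with $f$ known. The next lemma is proved in Section~\ref{sec:treeproof}.

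\begin{lemma}\label{lem:tree}
Uniformly over $1\le z\le P$, a task of block $z$ is mislabeled with probability at most $e_z+o(1)$.
\end{lemma}

\noindent{\bf Channels.}
We use the standard calculus of binary symmetric channels \cite[Chapter 4]{RU08}. A {\em channel} $x$ is a finitely supported probability measure on $[0,1]$. On input $t\in\{\pm1\}$ it draws $\rho\sim x$ and a sign $\sigma$ of mean $\rho$, and outputs $O=(\rho,t\sigma)$. Every finite observation of $t$ that is symmetric under $t\to-t$ is equivalent to a channel. For uniform $t$ and $M=\E[t|O]$, put
\[
H(x)=H(t|O),\qquad S(x)=\E[M^2]=\E[tM],\qquad Z(x)=\E\sqrt{1-M^2},\qquad \err(x)=\frac{1-\E|M|}2\;.
\]
Write $x\cv y$ for a pair of conditionally independent outputs, and $y^{\cv d}$ for $d$ such outputs of $y$. We have
\begin{equation}\label{eq:basic}
\err(x)\le\frac{H(x)}{2\log2}\;,\qquad 2\,\err(x)\le Z(x)\le\sqrt{1-S(x)}\;,\qquad Z(x\cv y)=Z(x)Z(y)\;.
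\end{equation}
Write $x\preceq x'$ if the output of $x$ can be simulated from that of $x'$. Let $\BSC(\nu)$ be the channel that flips its input with probability $\nu$, and let $x^\nu$ be $\BSC(\nu)$ followed by $x$. Then $x^\nu\preceq\BSC(\nu)$, $x^\nu\preceq x$, and $H(x^\nu)\le H(x)+h(\nu)$.

Consider one worker with independent uniform labels $t_1,\ldots,t_r$ and answers $A=tN$. Let $O_i$ be an output of $x$ on $t_i$. Let $\Phi(x)$ be the channel from $t_1$ to $(A,O_2,\ldots,O_r)$. The maps $\Phi$, $\cv$ and $x\mapsto x^\nu$ preserve $\preceq$, and so do convex combinations. Define
\[
G(x)=\frac1rI(t_1,\ldots,t_r;A\,|\,O_1,\ldots,O_r)\;,\qquad V(y)=H(y^{\cv\ell})\;,\qquad K(x,y)=H(x)-H(x\cv y)\;.
\]
The form $K$ is nonnegative, and non-decreasing in $y$ with respect to $\preceq$. Moreover,
\begin{equation}\label{eq:K}
0\le K(x,y)-K(x',y)\le H(x)-H(x')\qquad\text{if }x\preceq x'\;.
\end{equation}
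The left inequality follows from $K(x,y)=H(O_y|O_x)-H(O_y|t)$ and data processing. The right one says that $H(x\cv y)\ge H(x'\cv y)$.

\vspace{0.2cm}
\noindent{\bf Density evolution.}
Let $\nu=e^{-s\mu^2/2}$, which is below $1/2$ for large $m$. By Hoeffding's inequality, the $s$ extra answers on a seed task form a channel $\succeq\BSC(\nu)$. Define channels for all integers $z$ and $a$ as follows. Every $x_z^{(0)}$ is the trivial channel ($\rho=0$), and
\[
X_a^{(\tau)}=\frac1w\sum_{z=a}^{a+w-1}x_z^{(\tau)},\qquad y_a^{(\tau)}=\Phi(X_a^{(\tau)}),\qquad Y_z^{(\tau)}=\frac1w\sum_{a=z-w+1}^{z}y_a^{(\tau)},\qquad u_z^{(\tau)}=(Y_z^{(\tau)})^{\cv\hl}\;.
\]
The channel $x_z^{(\tau+1)}$ is $\BSC(\nu)$ for $z\le0$, is $(u_z^{(\tau)})^\nu$ for $1\le z\le P$, and is trivial for $z>P$.

Induction on $\tau$ gives three facts. First, all these channels improve as $\tau$ grows. Second, they get worse as $z$ or $a$ grows; the extra flip ensures this between $z=0$ and $z=1$. Third, in the ideal tree, the $2\tau$ levels below a non-root task of block $z$ form a channel $\succeq x_z^{(\tau)}$.

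Each $H(x_z^{(\tau)})$ is non-increasing in $\tau$ and lies in $[0,1]$. So there is $\tau\in\{1,\ldots,k\}$ with $\sum_{z=1}^P[H(x_z^{(\tau)})-H(x_z^{(\tau+1)})]\le P/k$. Fix it and drop the superscript. Then $x_z\preceq u_z$ for $1\le z\le P$, and
\begin{equation}\label{eq:Delta}
\Delta\equiv\sum_{z=1}^P\big[H(x_z)-H(u_z)\big]\le P/k+Ph(\nu)\;.
\end{equation}
Put $\eta_z=H(Y_z^{\cv\ell_0})/\log2$, which is non-decreasing in $z$. By the third fact and \eqref{eq:basic},
\begin{equation}\label{eq:ez}
e_z\le\err(Y_z^{\cv\ell})\le\eta_z/2\qquad(1\le z\le P)\;.
\end{equation}

\noindent{\bf Reduction to a scalar inequality.}
We need three lemmas, proved in Sections~\ref{sec:potentialproof}--\ref{sec:fourierproof}. The first is an inequality between channels. The other two bound its two sides in terms of the single number $\eta_b$.

\begin{lemma}\label{lem:potential}
Uniformly over $b\ge1$ with $b'\equiv b+w-1\le P$,
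\[
\ell\,G(X_b)\;\le\;V(Y_{b'})+\frac\ell w\sum_{z=b}^{b'}K(u_z,Y_z)+o(1)\;.
\]
\end{lemma}

\begin{lemma}\label{lem:erasure}
For every channel $x$, we have $G(x)\ge\delta\,C(\delta)$ with $\delta=1-S(x)$.
\end{lemma}

\begin{lemma}\label{lem:fourier}
Let $y$ be a channel, let $d\ge2$ be even, and let $H(y^{\cv d})=\eta\log2$. Then
\[
1-S(y^{\cv d})\ge\eta\log2\qquad\text{and}\qquad H(y^{\cv(d-1)})\le\eta^{1-1/d}\log2\;.
\]
\end{lemma}

Consider the left side of Lemma~\ref{lem:potential}. Since $\hl\le\ell_0$, we have $X_b\preceq x_b\preceq u_b\preceq Y_b^{\cv\ell_0}$. Lemma~\ref{lem:fourier} then gives $1-S(X_b)\ge\eta_b\log2$. By Lemma~\ref{lem:erasure} and the monotonicity of $\delta C(\delta)$ and $C(\delta)$,
\begin{equation}\label{eq:left}
G(X_b)\ge(\log2)\,\eta_b\,C(\eta_b)\;.
\end{equation}
For the right side, fix $z$ and write $H_j=H(Y_z^{\cv j})$. Then
\begin{equation}\label{eq:right}
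V(Y_z)+\ell K(u_z,Y_z)=H_\ell+\ell(H_{\ell-1}-H_\ell)\le H_{\ell_0}+\ell_0(H_{\ell_0-1}-H_{\ell_0})\le(\log2)\,\psi(\eta_z)\;.
\end{equation}
The first inequality is an equality for even $\ell$. For odd $\ell$, its left side equals $H_{\ell_0}+\ell_0(H_{\ell_0}-H_{\ell_0+1})$, and $H_j-H_{j+1}$ is non-increasing in $j$ by \eqref{eq:K}. The second inequality is Lemma~\ref{lem:fourier}.

For $b\le z\le b'$ we have $V(Y_z)\ge V(Y_b)$ and $\eta_z\le\eta_{b'}$. So Lemma~\ref{lem:potential}, \eqref{eq:left} and \eqref{eq:right} give
\[
\ell\,\eta_b\,C(\eta_b)\;\le\;\psi(\eta_{b'})+\frac{V(Y_{b'})-V(Y_b)}{\log2}+o(1)\;.
\]
The windows $[b,b']$ with $b=P-jw+1$, $j=1,\ldots,s$, are disjoint. Both $\eta_z$ and $V(Y_z)$ are non-decreasing and lie in $[0,1]$, so on one of these windows both increase by at most $2/s$. Choose that window. As $\psi$ is uniformly continuous, $\ell\eta_bC(\eta_b)\le\psi(\eta_b)+o(1)$. Every limit point of $\eta_b$ as $m\to\infty$ is therefore at most $\eta_*$.

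Since $b>P(1-1/s)$, blocks $1,\ldots,b$ contain a fraction $1-o(1)$ of the tasks. Lemma~\ref{lem:tree} and \eqref{eq:ez} now give $\cE(\ell)\le\eta_*/2$. If $\ell$ is even and $\eta_*>0$, then $\ell C(1)\le\ell C(\eta_*)\le1+\ell(\eta_*^{-1/\ell}-1)$. Solving for $\eta_*$ completes part (a).

\vspace{0.2cm}
\noindent{\bf Second moment computation.}
Let $g_0=\Phi(\text{trivial})$ and $g_{j+1}=\Phi(g_j^{\cv\hl})$. Fix $j$. If $(j+1)w<z\le P-(j+1)w$, the first $2j+2$ levels of the ideal tree are $(\ell,r)$-regular. This covers a fraction $1-o(1)$ of the tasks, so
\begin{equation}\label{eq:uncoupled}
\cE(\ell)\le\err(g_j^{\cv\ell})\le\tfrac12Z(g_j)^\ell\le\tfrac12\big(1-S(g_j)\big)^{\ell/2}\qquad\text{for every }j\;.
\end{equation}

We bound $S$ from below by linear estimators, as in \cite{EKPS00,KOS14}. By Cauchy--Schwarz, $S\ge\E[tW]^2/\E[W^2]$ for any function $W$ of the output. For $\Phi(x)$ take $W=A_1\sum_{i\ge2}A_iM_i$, where $M_i=\E[t_i|O_i]$. Then $\E[t_1W]=\hr qS(x)$ and $\E[W^2]=\hr S(x)+\hr(\hr-1)qS(x)^2$. For $y^{\cv\hl}$ take the sum of the $\hl$ posterior means. This gives
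\begin{equation}\label{eq:moments}
S(\Phi(x))\ge\frac{\hr q^2S(x)}{1+(\hr-1)qS(x)}\;,\qquad S(y^{\cv\hl})\ge\frac{\hl S(y)}{1+(\hl-1)S(y)}\;.
\end{equation}
Taking $W=A_1$ gives $S(g_0)\ge\mu^2>0$. For $\kappa>1$, composing the two increasing bounds in \eqref{eq:moments} yields
\[
\frac1{S(g_{j+1})}\le\frac1{\kappa\,S(g_j)}+\Big(1-\frac1\kappa\Big)\frac1\beta\;.
\]
Hence $\liminf_jS(g_j)\ge\beta$. Since $\beta\ge(1-1/\kappa)q_r$, part (b) follows from \eqref{eq:uncoupled}.

\vspace{0.2cm}
\noindent{\bf The exact exponent.}
If $Q_\pm$ are the two output laws of a channel, then $Z=\sum_o\sqrt{Q_+(o)Q_-(o)}$. For $\Phi(x)$, each $Q_\pm$ is a sum over $(t_2,\ldots,t_r)$. Expand the product and use subadditivity of the square root. Grouping terms by the set $D$ on which the two label vectors differ, we get
\[
Z(\Phi(x))\le\sum_{D\subseteq\{2,\ldots,r\}}Z(x)^{|D|}\sum_{n\in\{\pm1\}^r}\sqrt{f(n)f(n^{D\cup\{1\}})}\;,
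\]
where the superscript lists the flipped coordinates. The inner sum equals $B$ for $D=\emptyset$ and is at most one otherwise. So $Z(\Phi(x))\le B+(1+Z(x))^\hr-1$. For $x=g_0^{\cv\hl}$ we have $Z(x)\le\zeta$ by \eqref{eq:basic}. Part (c) follows from \eqref{eq:uncoupled} with $j=1$.

\subsection{Proof of Lemma \ref{lem:tree}}\label{sec:treeproof}

The neighborhood of depth $2k+2$ has at most $D=(r(\ell+s))^{k+2}$ nodes and edges. Here $D=m^{o(1)}$, while $m'=m^{1-o(1)}$.

The chain can be generated by placing the half-edges of each block uniformly in $m'\ell$ slots, with a fixed wiring between slots. Explore the neighborhood one edge at a time, revealing first the slot of the current half-edge and then the occupant of the slot wired to it. Each is a draw without replacement from $m'\ell$ items. Draws with replacement produce the ideal tree as long as no slot or node is repeated. So the neighborhood and the ideal tree can be coupled to agree except with probability $O(rD^2/m')=o(1)$.

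The calibration labels are all correct except with probability $re^{-\mu^2\sqrt m/2}$. When they are correct, the agreement counts are the true numbers of correct answers, which are independent and identically distributed. Thus the total variation distance $\gamma$ between $\hat f$ and $f$ satisfies $\E[\gamma]=O(m^{-1/4})$. Also, $\hat f$ is independent of the rest of the data.

Condition on $\hat f$ and on a tree neighborhood. BP is exact on trees, so our estimate is a Bayes rule for the model with noise law $\hat f$. The joint laws of the labels and answers in the tree under $f$ and under $\hat f$ are within total variation $D\gamma$. The error of any rule therefore differs by at most $D\gamma$ between the two models. So our rule is within $2D\gamma$ of the Bayes error under $f$, and $D\,\E[\gamma]=o(1)$.

\subsection{Proof of Lemma \ref{lem:potential}}\label{sec:potentialproof}

Allowing a different channel for each $O_i$ extends $G$ to a symmetric $r$-linear form. Similarly, $V$ extends to a symmetric $\ell$-linear form. On channels, both forms take values in $[0,1]$. For such a $d$-linear form, move the common argument from one channel to another by adding $(x'-x'')/w$, where $x'$ and $x''$ are channels. The second derivative along this segment is at most $2d^2/w^2$ in absolute value, so the first-order Taylor remainder is at most $d^2/w^2$.

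Let $O_1$ come from $x'$, and let $O_2,\ldots,O_r$ come from $X$. The chain rule gives
\[
I(t;A\,|\,O)=K(x',\Phi(X))+I(t_2,\ldots,t_r;A\,|\,t_1,O_2,\ldots,O_r)\;,
\]
and the last term does not depend on $x'$. Also $H(u_z\cv y)=H(u_z)-K(u_z,y)$. Since $X_{a+1}-X_a=(x_{a+w}-x_a)/w$ and $Y_{z-1}-Y_z=(y_{z-w}-y_z)/w$, we obtain
\begin{align}
G(X_{a+1})-G(X_a)&\le\frac1w\big[K(x_{a+w},y_a)-K(x_a,y_a)\big]+\frac{r^2}{w^2}\;,\label{eq:dG}\\
\frac1w\big[K(u_z,y_{z-w})-K(u_z,y_z)\big]&\le\frac{V(Y_z)-V(Y_{z-1})}\ell+\frac\ell{w^2}\;.\label{eq:dV}
\end{align}

Sum \eqref{eq:dG} over $a=1-w,\ldots,b-1$, a range of $b'\le P$ values. We have $X_{1-w}=\BSC(\nu)$, so $G(X_{1-w})\le h(\nu)$. Dropping the terms $-K(x_a,y_a)$ with $a\le0$ gives
\[
G(X_b)\le\frac1w\sum_{z=1}^{b'}K(x_z,y_{z-w})-\frac1w\sum_{z=1}^{b-1}K(x_z,y_z)+h(\nu)+\frac{Pr^2}{w^2}\;.
\]
By \eqref{eq:K} and \eqref{eq:Delta}, we may replace $x_z$ by $u_z$ in both sums if we add $\Delta/w$. Now sum \eqref{eq:dV} over $z=1,\ldots,b'$ and use $V(Y_0)\ge0$. This gives
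\[
G(X_b)\le\frac{V(Y_{b'})}\ell+\frac1w\sum_{z=b}^{b'}K(u_z,y_z)+h(\nu)+\frac\Delta w+\frac{P(r^2+\ell)}{w^2}\;.
\]
The last three terms total at most $(1+s^2)h(\nu)+(1+r^2+\ell)/s=o(1)$. Finally, $Y_z$ is an average of channels $y_a\succeq y_z$, so $K(u_z,y_z)\le K(u_z,Y_z)$.

\subsection{Proof of Lemma \ref{lem:erasure}}

We use the known comparison of a channel with the erasure channel of the same $S$; see \cite{RP19}. Let $O_i'$ reveal $t_i$ with probability $S(x)$ and be blank otherwise. We replace the $O_i$ by the $O_i'$ one at a time.

At step $i$, let $W$ be the current observations of the other labels, and let $U=\E[t_i|A,W]$. The label $t_i$ is uniform given $W$. The power series of $\phi$ shows that $\phi(\rho U)\le\rho^2\phi(U)$. With $\rho\sim x$ independent of $U$,
\[
I(A;O_i|W)=\E[\phi(\rho U)]\le S(x)\,\E[\phi(U)]=I(A;O_i'|W)\;.
\]
Hence $H(A|O)\ge H(A|O')$, and $rG(x)=H(A|O)-H(N)\ge H(A|O')-H(N)$.

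If $O'$ reveals $R$ labels, the conditional entropy of $A$ is $H(N_1,\ldots,N_R)+(r-R)\log2$. This exceeds $H(N)$ by $c_R+\cdots+c_{r-1}$. Since $R\sim\Bin(r,1-\delta)$, the lemma follows from \eqref{eq:marks}.

\subsection{Proof of Lemma \ref{lem:fourier}}\label{sec:fourierproof}

We express $H$ and $S$ through the Fourier transform of the log-likelihood ratio, a standard tool in density evolution \cite{RU08}. The identity $\int_{\mathbb R}e^{i\omega u}/\cosh(\pi\omega)\,d\omega=1/\cosh(u/2)$ gives, for $v\ge0$,
\[
\frac{2v}{1+v}=\int_{\mathbb R}\frac{v^{1/2+i\omega}}{\cosh\pi\omega}\,d\omega\;,\qquad
\log(1+v)=\int_{\mathbb R}\frac{v^{1/2+i\omega}}{(1+2i\omega)\cosh\pi\omega}\,d\omega\;.
\]
The second formula follows from the first on dividing by $2v$ and integrating from zero.

For a channel $y$ with output laws $Q_\pm$, let $v=Q_-(O)/Q_+(O)$ with $O\sim Q_+$. Then $H(y)=\E\log(1+v)$ and $1-S(y)=\E[2v/(1+v)]$. The function
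\[
\chi(\omega)=\E\big[v^{1/2+i\omega}\big]=\sum_oQ_+(o)^{1/2-i\omega}Q_-(o)^{1/2+i\omega}
\]
is real and even, because the channel is symmetric. It is multiplicative under $\cv$. Hence, for all $j\ge0$,
\[
1-S(y^{\cv j})=\int\frac{\chi(\omega)^j}{\cosh\pi\omega}\,d\omega\;,\qquad
H(y^{\cv j})=\int\frac{\chi(\omega)^j}{(1+4\omega^2)\cosh\pi\omega}\,d\omega\;.
\]
For even $d$ we have $\chi^d\ge0$, which gives the first claim. The case $j=0$ shows that the weight in the second integral has total mass $\log2$. H\"older's inequality then gives $H(y^{\cv(d-1)})\le H(y^{\cv d})^{1-1/d}(\log2)^{1/d}$, which is the second claim.

\subsection{Proof of the bounds on non-adaptive schemes in Theorem \ref{thm:lower}}\label{sec:lowerproof}

Take $t$ uniformly random. Some realization of the assignment has average Bayes error at most $\eps$, and we fix it. Let task $i$ have $\ell_i$ workers, so that $\sum_i\ell_i\le m\ell$.

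\vspace{0.2cm}
\noindent{\bf Proof of \eqref{eq:lower1}.}
Let $A$ denote all the answers. By Fano's inequality and concavity of $h$, we have $H(t|A)\le mh(\eps)$. Retain each answer independently with probability $1-\delta$. Let $A'$ be the retained answers, of which worker $j$ has $R_j$. All entropies below are conditional on the retention pattern.

Each withheld answer contributes at most $\log2$ to $H(A|A')$. By exchangeability, $H(A|A',t)=\E\sum_j\sum_{n=R_j}^{|T_j|-1}(\log2-c_n)$. Using \eqref{eq:marks},
\begin{equation}\label{eq:withheld}
H(t|A')-H(t|A)=I(t;A|A')\le\sum_j\E\big[c_{R_j}+\cdots+c_{|T_j|-1}\big]\le m\ell\,\delta\,C(\delta)\;.
\end{equation}

On the other hand, $H(t|A')\ge\sum_iH(t_i|A',t_{-i})$, where $t_{-i}$ denotes the other labels. Given $t_{-i}$, the workers of task $i$ are independent channels from $t_i$. By \eqref{eq:endpoint}, the channel $y$ of worker $j$ satisfies
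\[
\log2-H(y)=(1-\delta)\,\E\big[c_{\Bin(|T_j|-1,1-\delta)}\big]\le(1-\delta)C(\delta)\;.
\]
The information combining bound of Land et al.\ \cite{LHHH05} states that $H(x\cv y)\ge H(x)H(y)/\log2$ for all binary-input symmetric channels $x$ and $y$. Therefore
\[
H(t|A')\ge(\log2)\sum_i\Big(1-\frac{(1-\delta)C(\delta)}{\log2}\Big)^{\ell_i}\;.
\]
Jensen's inequality and \eqref{eq:withheld} give \eqref{eq:lower1}.

\vspace{0.2cm}
\noindent{\bf Proof of \eqref{eq:lower2}.}
We use the classical tilting argument, as in \cite{GLZ16}. Given $t_{-i}$, each worker of task $i$ is a channel $\preceq y_*$, where $y_*$ is the law of $|\theta_{r-1}|$. Let $Q_\pm$ be the output laws of $y_*$. Under the probability measure $\sqrt{Q_+Q_-}/B$, the variable $U=\frac12\log(Q_+/Q_-)$ is symmetric, and
\[
\E[U^2]\le2\,\E[\cosh U-1]\le2(1-B)/B\;.
\]
Since $\min(Q_+,Q_-)=\sqrt{Q_+Q_-}\,e^{-|U|}$, independent copies of $U$ satisfy
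\[
\err(y_*^{\cv d})=\tfrac12B^d\,\E\big[e^{-|U_1+\cdots+U_d|}\big]\ge\tfrac12B^d\exp\big\{-\sqrt{2d(1-B)/B}\,\big\}\;.
\]
The right side is convex and decreasing in $d\ge0$. Averaging over $d=\ell_i$ proves \eqref{eq:lower2}.

\subsection{Proof of Corollaries \ref{cor:instance} and \ref{cor:exact}}\label{sec:corproof}

\noindent{\bf Sufficient budget.}
Let $\ell=\lceil2L(\eps)\rceil$, $\eta\in[\eps,1]$ and $v=\log(1/\eta)$. Then $\ell C(\eta)\ge2+2v$. Since $C<1$, this also gives $\ell_0>v$. Hence
\[
\psi(\eta)/\eta=1+\ell_0(e^{v/\ell_0}-1)\le1+(e-1)v<\ell C(\eta)\;.
\]
So $\eta_*<\eps$, and Theorem~\ref{thm:main}(a) gives $\lalg(\eps)\le\lceil2L(\eps)\rceil$.

\vspace{0.2cm}
\noindent{\bf Necessary budget for $q\le2/3$.}
Suppose a scheme has budget $\ell$ and error at most $\eps\le1/4$. Fix $\delta\in[\eps,1]$, and put $\Lambda=\ell C(\delta)$ and $v=\log(e/\delta)$. We show that $\Lambda\ge v/40$. We have $C(\delta)/\log2\le2/3$, and $1-u\ge3^{-3u/2}$ on $[0,2/3]$. So \eqref{eq:lower1} implies
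\[
h(\eps)+\delta\Lambda\ge(\log2)\,e^{-2.4(1-\delta)\Lambda}\;.
\]
Using $e^{-u}\ge1-u$, we get $1.67\Lambda\ge\log2-h(1/4)>0.13$. Thus $\Lambda>3/40$, which settles the case $v\le3$.

Suppose $v>3$ and $\Lambda<v/40$. Since $h(\eps)\le\eps\log(e/\eps)\le\delta v$ and $\delta=e^{1-v}$, the same inequality gives $1.025\,v\,e^{1-0.94v}\ge\log2$. The left side is below $1/2$ for $v\ge3$, a contradiction. Hence $\ell^*(\eps)\ge L(\eps)/40$.

A task without queries has error $1/2$ under uniform labels, so $\ell^*(\eps)\ge1/2$ for every crowd. For $q\le2/3$ we conclude that $\lalg\le2L+1\le82\,\ell^*$.

\vspace{0.2cm}
\noindent{\bf The case $q>2/3$.}
For $\ell\ge6$ we have $\kappa>1$, and
\[
1-\beta=\frac{\hl(1-q)(1+\hr q)}{\hl(1+(\hr-1)q)-1}\le\frac54(1-q)(1+q)\le(1-q)^{1/4}\;.
\]
If $q=1$, Theorem~\ref{thm:main}(b) gives $\lalg\le6\le12\,\ell^*$. Otherwise put $\lambda=-\log(1-q)\ge\log3$. The same theorem gives $\lalg\le6+(8/\lambda)\log(1/(2\eps))$. Now use \eqref{eq:lower1} with $\delta=0$, together with $C(0)\le q\log2$ and the standard bound $h(\eps)\le2(\log2)\sqrt\eps$. This gives $\log(1/(4\eps))\le2\lambda\ell^*$. Hence $\lalg\le12+16\,\ell^*\le40\,\ell^*$, and Corollary~\ref{cor:instance} is proved.

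\vspace{0.2cm}
\noindent{\bf The leading constant.}
For $q<1$ we have $0<B<1$. As $\zeta$ decays exponentially in $\ell$, Theorem~\ref{thm:main}(c) gives $\cE(\ell)\le(\frac12+o(1))B^\ell$. Together with \eqref{eq:lower2}, this proves both limits in Corollary~\ref{cor:exact}.

Applying \eqref{eq:moments} to the noiseless channel $x$ gives $\E[\theta_{r-1}^2]\ge q_r$. So $B\le\sqrt{1-q_r}$, and $1/\log(1/B)\le2/q_r$ for every crowd of quality $q$.

For the other direction, let $p$ have the beta distribution with both parameters $(1-q)/(2q)$. Then $\E[\theta^2]=q$, $\E[\theta^4]=3q^2/(1+2q)$, and
\[
\theta_{r-1}=\frac{q\,(N_1+\cdots+N_\hr)}{1+(\hr-1)q}\;,\qquad\E[\theta_{r-1}^2]=q_r\;.
\]
Each moment $\E[N_aN_bN_cN_d]$ equals $1$, $q$ or $\E[\theta^4]$. In each case it is at most the sum, over the three pairings of the indices, of the products of the pair correlations. Thus $\E[\theta_{r-1}^4]\le3q_r^2$. Since $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$, we get $1-B\le q_r(1+3q_r)/2$. Therefore
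\[
\frac1{\log(1/B)}\ge\frac1{1-B}-1\ge\frac2{q_r}-7\;.
\]
This crowd has $\mu=0$. Replacing $\theta$ by $|\theta|$ with a small probability makes $\mu$ positive and preserves $q$. As $B=\sum_n\sqrt{f(n)f(n^{\{1\}})}$ is continuous in $f$, the bound on the supremum follows.

\subsection{Proof of the bound on adaptive schemes in Theorem \ref{thm:adaptive}}\label{sec:adaptiveproof}

Take $t$ uniformly random and fix $\delta\le1/2$. Let $\xi_1,\xi_2,\ldots$ be independent signs, each equal to $-1$ with probability $\delta$. Put $O=(t_i\xi_i)_{i\le m}$, which is not shown to the scheme. Let $\cA_j$ consist of the internal randomness of the scheme and the answers of the first $j$ workers, and let $\cA$ be the full record. Batches after the stopping time are taken to be empty. By Fano's inequality and the chain rule,
\[
m\big(h(\delta)-h(\eps)\big)\le I(t;\cA\,|\,O)=\sum_j\big[H(A_j|O,\cA_{j-1})-H(A_j|t,O,\cA_{j-1})\big]\;.
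\]
The batch $T_j$ is determined by $\cA_{j-1}$, and $\xi$ is independent of $(t,\cA)$. Multiplying $A_{ij}$ by $O_i$ gives $N_{ij}\xi_i$. After this change of variables, drop the conditioning on $O$ in the first entropy. The $j$-th term is then at most $\E[D(|T_j|)]$, where
\[
D(b)=H(N_1\xi_1,\ldots,N_b\xi_b)-H(N_1,\ldots,N_b)\;.
\]

For $n\le b$, the chain rule gives $D(b)\le D(n)+c_n+\cdots+c_{b-1}$. Also, $D(n)$ is the mutual information between $(\xi_i)_{i\le n}$ and $(N_i\xi_i)_{i\le n}$. As the $\xi_i$ are independent, it is at most the sum over $i$ of the information about $\xi_i$ given all the other $\xi$'s. Thus
\[
D(n)\le n\,\E\big[\phi(\theta_{n-1})-\phi((1-2\delta)\theta_{n-1})\big]\le2\delta n\,\E\big[\theta_{n-1}\phi'(\theta_{n-1})\big]\le\frac{4\delta\,n\,c_{n-1}}{1-\alpha^2}\;,
\]
where we used the convexity of $\phi$ and $u\phi'(u)\le u^2/(1-u^2)\le2\phi(u)/(1-u^2)$. Average over $n\sim\Bin(b,1-\delta)$, with $D(0)=0$. By \eqref{eq:endpoint}, $\E[n\,c_{n-1}]=b(1-\delta)\E[c_{\Bin(b-1,1-\delta)}]\le b\,C(\delta)$. With \eqref{eq:marks}, this gives $D(b)\le5b\delta C(\delta)/(1-\alpha^2)$. Therefore
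\begin{equation}\label{eq:adaptive}
h(\delta)-h(\eps)\le\frac{5\ell\,\delta\,C(\delta)}{1-\alpha^2}\qquad(\delta\le1/2)\;.
\end{equation}

Fix $u\in[\eps,1]$ and put $\Lambda=\ell C(u)/(1-\alpha^2)$. If $u\le1/4$, take $\delta=2u$ in \eqref{eq:adaptive}. Since $h'$ is convex on $(0,1/2]$,
\[
10u\Lambda\ge h(2u)-h(u)\ge u\,h'(3u/2)\ge u\log\frac5{12u}\ge\frac u5\log\frac eu\;.
\]
If $u>1/4$, take $\delta=1/2$ and use $\frac12C(\frac12)\le C(1)\le C(u)$. Then $5\Lambda\ge0.13$, so $\Lambda\ge\log(4e)/100$. In both cases $\Lambda\ge\log(e/u)/100$, which proves the theorem.

\subsection{Proof of Lemma \ref{lem:gap}}\label{sec:gapproof}

Conditioning on the type of the worker gives $H(N)\le h(q)+(1-q)r\log2$. Hence $C(1)\ge q\log2-q\log(e/q)/r\ge q/2$. So $L(\eps)\le(2/q)\log(e/\eps)$, and the first claim follows from Corollary~\ref{cor:instance}.

The random regular assignment converges locally to the regular tree \cite[Lemma 3.1]{KOS14}. It therefore suffices to bound $\err(g_j^{\cv\ell})$ from below, uniformly in $j$. In the channel $\Phi(x)$, the likelihood ratio of hammer to spammer is $\Pi=\prod_{i\ge2}(1+A_iM_i)$. The posterior mean of $t_1$ is $A_1q\Pi/(1-q+q\Pi)$. Writing $\E_0$ for expectation given a spammer,
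\[
S(\Phi(x))=\E_0\Big[\frac{q^2\Pi^2}{1-q+q\Pi}\Big]\le2q^2\big(1+S(x)\big)^\hr\;.
\]
If $S(x)\le1/r$, then $y=\Phi(x)$ has $S(y)\le2eq^2$. The information $\log2-H$ is subadditive under $\cv$ and lies between $S/2$ and $S\log2$. So for $d\le\ell$,
\[
S(y^{\cv d})\le2\ell(\log2)\,S(y)\le8\ell q^2\le1/r\;.
\]
By induction from the trivial channel, $S(g_j^{\cv\ell})\le1/r$ for all $j$. Since $r\ge11$, we get $\err(g_j^{\cv\ell})\ge(1-r^{-1/2})/2>1/3$.

\section{Conclusion}

The optimal non-adaptive budget is now known for each crowd and batch size, up to a universal constant at every error level $\eps\le1/4$ and to leading order as $\eps\to0$. Three questions remain.

{\em 1. The number of tasks.} Our analysis needs neighborhoods of depth $2k+2$ to be trees, with $k$ large enough for information to cross the chain. The required $m$ is much larger than in \cite{KOS14}. We do not know whether Corollary~\ref{cor:instance} can be achieved with $m$ polynomial in $\ell$, $r$, $1/\mu$ and $1/\eps$.

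{\em 2. The universal constant.} We have not optimized the factor $82$. It is open whether the ratio $\lalg(\eps)/\ell^*(\eps)$ tends to one as $\eps\to0$ uniformly over all $r$ and all crowds with $q\le2/3$.

{\em 3. Nearly perfect workers.} Theorem~\ref{thm:adaptive} weakens as $\alpha\to1$, and the example of \cite{KOS14} shows that it must. We have not characterized the adaptive budget uniformly in this regime.

\end{document}
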